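# The Rectilinear Minimum Bends Traveling Salesman Problem Is NP-Hard to Approximate, Even with Two Points per Line

Claude

*Autonomous unpublished manuscript*

## Abstract

The rectilinear minimum bends traveling salesman problem asks for a closed axis-parallel tour through $n$ points in the plane that turns as few times as possible. Stein and Wagner gave a 2-approximation algorithm for it. When no two points share a coordinate, they also showed how to come within two bends of the optimum.

In this paper, we prove limits on both guarantees. For arbitrary point sets, we show that every approximation ratio below $5/4$ is NP-hard to achieve. This result uses the optimal hardness gap for Vertex Cover, proved in a 2026 preprint and previously known under the Unique Games Conjecture. We then show, using only the PCP theorem, that the additive guarantee is lost as soon as an axis-parallel line may contain two points. For such inputs and some constant $\delta>0$, it is NP-hard to tell whether $n/2$ bends suffice or at least $(1/2+\delta)n$ are needed. Thus, unless P = NP, the achievable additive error jumps from at most 2 with one point per line to $\Omega(n)$ with two.

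## 1 Introduction

When turning costs more than moving, the natural measure of a traveling salesman tour is its number of bends. Stein and Wagner [13] studied approximation algorithms for this measure. For tours made of horizontal and vertical segments, they compute a smallest set of axis-parallel lines covering the points, which is a bipartite matching problem (see also [6]). They then patch the lines into a tour, losing a factor of 2. For points with distinct $x$- and $y$-coordinates they patch much more carefully, using monotone sequences and nested boxes, and lose only two bends. It is natural to ask whether such careful patching is possible for other inputs.

With arbitrary directions allowed, the problem is NP-hard [1] and APX-hard [4]. That hardness is inherited from covering points by lines, so it says nothing about the rectilinear case, where the covering problem is easy. Bereg et al. [2] gave worst-case bounds and approximation algorithms for rectilinear paths in any dimension. Jiang [8] proved the rectilinear problem NP-hard in $\mathbb R^{10}$ for inputs in which no three points share a coordinate, and Chitturi and Pai [3] lowered the dimension to four.

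The closest earlier result is due to Wang et al. [14]. They proved that finding an exact optimum is NP-hard in the plane, by a reduction from a cardinality-constrained problem on bipartite graphs. We know of no earlier result that excludes a planar approximation scheme assuming only P ≠ NP. Nor do we know of a planar hardness result for a bounded number of points per line.

In this paper, we give two lower bounds. For arbitrary planar point sets, we show that no polynomial-time algorithm has a ratio below $5/4$ unless P = NP. The reduction starts from the optimal hardness gap for Vertex Cover. Khot and Regev [9] derived this gap from the Unique Games Conjecture, and a recent OpenAI preprint [11] proves it outright.

We then consider inputs with at most two points on each horizontal or vertical line. Every tour of such a set has at least $n/2$ bends. We show that it is NP-hard to distinguish sets that meet this bound exactly from sets that exceed it by $\delta n$, for a small constant $\delta>0$. This result needs only the PCP theorem. Every set in this reduction has an explicit line cover of size $n/2$, so the difficulty lies in choosing lines that can be patched together.

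Both proofs use the same geometric idea. We arrange the points of one quadrant as an increasing sequence of decreasing runs. Two segments that leave the center through points of this quadrant can then meet only if those points lie in the same run. Each run therefore imposes its own constraint on which points are covered horizontally and which vertically. Our short tours circle through the four quadrants, much like the tours of nested boxes in [13] and of three rotated clusters in [4].

We do not close the gap between $5/4$ and 2, and we do not settle the exact complexity of the case of one point per line.

## 2 Preliminaries

In this section we define the problems and prove the lemma that both reductions share.

A *tour* is a closed chain of segments, called *links*, that are alternately horizontal and vertical. It may cross itself, and it may turn anywhere. Each *bend* joins an end of a horizontal link to an end of a vertical link, and we say that these two ends *meet*. The numbers of links and bends are equal.

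Any two ends can be connected by a bounded number of links. Hence $s$ rectilinear paths with $m$ links in total can be joined into a tour with $m+O(s)$ links. As in [13], a $\rho$-approximation algorithm runs in polynomial time and returns a solution of value at most $\rho\,\mathrm{OPT}+O(1)$.

**Definition 2.1 (□MBTSP and 2-□MBTSP)**
**Given:** *A set $P$ of $n$ points in the plane.*
**Find:** *A tour containing $P$ with the fewest links. We write $\mathrm{OPT}(P)$ for their number.*
*We call this problem □MBTSP. Its restriction to sets with at most two points on each horizontal or vertical line is 2-□MBTSP.*

Our point sets will avoid the coordinate axes. We write NE, NW, SE and SW for the four open quadrants. Whenever we analyze a tour, we first *assign* each input point to exactly one link containing it. A link is *busy* if some point is assigned to it.

**Definition 2.2 (Outer and inner ends)** *A point assigned to a horizontal link witnesses the right end of that link if its $x$-coordinate is positive, and the left end otherwise. A point assigned to a vertical link witnesses the top end if its $y$-coordinate is positive, and the bottom end otherwise. An end of a busy link is outer if it has a witness, and inner if it has none.*

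An outer end lies in the same quadrant as its witnesses.

**Definition 2.3 (Layered set)** *A set of points with distinct $x$-coordinates and distinct $y$-coordinates is layered, with runs $S_1,\dots,S_k$, if the runs partition it and:*

1. *Within each run, $y$ decreases as $x$ increases.*
2. *Every point of $S_i$ is below and to the left of every point of $S_{i+1}$.*

**Lemma 2.4** *(Locality Lemma) Let $Q$ be NE or SW, and suppose that $P\cap Q$ is layered. Suppose that a bend in $Q$ joins a horizontal outer end with witness $p$ to a vertical outer end with witness $q$. Then $p$ and $q$ lie in the same run. If $Q$ is NE, then $p$ is to the left of $q$.*

**Proof.** Let $Q$ be NE. The bend is at $(x_q,y_p)$, and it joins a right end to a top end. Hence $x_p\le x_q$ and $y_q\le y_p$. The points $p$ and $q$ are distinct, because they are assigned to different links. In a layered set, these inequalities force them into one run, with $p$ on the left. The claim for SW follows by a half-turn about the origin, which preserves layered sets. □

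## 3 A lower bound of 5/4 for □MBTSP

In this section we translate a graph into a point set whose optimal tour reflects the size $\tau(G)$ of a minimum vertex cover. The edges are encoded in NW and SE. The other two quadrants are layered, and they penalize a tour that does not use the horizontal and vertical lines of each part of the graph in equal numbers.

### 3.1 The point set of a graph

Let $G$ be a graph on $2k$ vertices with a perfect matching $\{u_i^0,u_i^1\}$, $1\le i\le k$. We call $\{u_i^0,u_i^1\}$ *pair $i$*. Fix an integer $M\ge3$, and put $W=2M+1$ and $D=kW$.

For $1\le i\le k$ and $1\le j\le 2M$, let $R_{ij}$ be the axis-parallel rectangle with

$$\text{center }(iW,\,iW),\qquad \text{half-width } D+j,\qquad \text{half-height } D+W-j .$$

Each rectangle has the origin in its interior, and all $8Mk$ sides lie on distinct lines. We call the lines through the sides of $R_{i1},\dots,R_{i,2M}$ the top, bottom, left and right lines of pair $i$.

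For fixed $i$, the rectangles become wider and shorter as $j$ grows. For $i<i'$, each side of $R_{i'j'}$ has a larger coordinate than the corresponding side of $R_{ij}$. Consequently the top side of $R_{ij}$ crosses the left side of $R_{i'j'}$ in NW, and the right side of $R_{ij}$ crosses the bottom side of $R_{i'j'}$ in SE.

The vertex $u_i^s$ *owns* the two horizontal sides of $R_{ij}$ if $j\equiv s\pmod 2$, and the two vertical sides otherwise. Each vertex thus owns $M$ sides of each of the four kinds.

**Definition 3.1** *The set $P(G,M)$ consists of the following points.*

1. *Corner points: the four corners of every rectangle.*
2. *Edge points: for each edge $uv$ with $u$ in an earlier pair than $v$, every crossing of a top side of $u$ with a left side of $v$, and every crossing of a right side of $u$ with a bottom side of $v$.*

The quadrants NE and SW contain only corner points. In each of them the points are layered, with one run of $2M$ points for each pair.

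### 3.2 The relationship between tours and vertex covers

**Lemma 3.2** *For an absolute constant $c$, we have $\mathrm{OPT}(P(G,M))\le(4M+c)\,\tau(G)$.*

**Proof.** The sides owned by the vertices of a vertex cover contain every edge point. They also contain every corner point, since the cover includes a vertex of each pair, and that vertex owns two opposite sides of each rectangle of the pair. It therefore suffices to cover the sides owned by one vertex $u_i^s$ with a bounded number of paths having $4M$ links in total.

Write $\mathrm{top}(j)$ for the line through the top side of $R_{ij}$, and similarly for the other sides. Take the indices $j\equiv s\pmod 2$ with $1\le j\le 2M-3$ in increasing order. For each of them, travel clockwise along

$$\mathrm{top}(j),\quad \mathrm{right}(j+1),\quad \mathrm{bottom}(j),\quad \mathrm{left}(j+3),$$

turning where consecutive lines cross. Start at the left end of the first side and stop at the top end of the last.

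At every turn, including the turn from $\mathrm{left}(j+3)$ to $\mathrm{top}(j+2)$, the vertical line has the larger index. It belongs to the wider and shorter rectangle, so the turn lies beyond the ends of both sides. Each link therefore contains the whole side on its line.

This path covers at least $4(M-2)$ distinct sides owned by $u_i^s$, with one link for each. We make each of the at most eight remaining sides a path of its own. □

For the converse, fix any tour of $P(G,M)$ and an assignment of the points. We give each end of each link a weight.

| Kind of end | Weight |
|---|---|
| End of a link that is not busy | $0$ |
| Inner end | $1/4$ |
| Outer end in NW or SE | $1/2$ |
| Outer end in NE or SW that meets another outer end | $1/2$ |
| Any other outer end in NE or SW | $3/4$ |

An end of weight $3/4$ meets an end of weight at most $1/4$. Hence each bend carries weight at most 1, and the total weight is a lower bound on the number of links.

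Every busy link lies on a line of exactly one pair. The *weight of a pair* is the total weight of the ends of the links on its lines.

Call a top or left line *active* if a point of NW is assigned to a link lying on it. Call a right or bottom line *active* if a point of SE is assigned to a link lying on it. Finally, define

$$g(a,b)=\frac{a+b}{2}+\frac{|a-M|+|b-M|}{4}.$$

**Lemma 3.3** *A pair with $t$ active top lines, $l$ active left lines, $r$ active right lines and $b$ active bottom lines has weight at least $2M+g(t,l)+g(r,b)$.*

**Proof.** Each active line carries an outer end in NW or SE. These ends contribute at least $(t+l+r+b)/2$.

Now consider the $2M$ corner points of the pair in NE. No two share a line, so they witness $2M$ distinct outer ends. Let $h$ of these ends be horizontal and $v=2M-h$ vertical. By Lemma 2.4, the only outer ends they can meet are each other, horizontal with vertical. So at least $|h-v|=|h-M|+|v-M|$ of them have weight $3/4$. Together the $2M$ ends contribute at least

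$$M+\frac{|h-M|+|v-M|}{4}.$$

Among the top lines of the pair, $h$ carry a link with an assigned point in NE, and $t$ carry a link with an assigned point in NW. At least $|t-h|$ have one of these properties but not the other. Each such line carries a busy link whose assigned points lie on one side of the $y$-axis, and that link has an inner end. In the same way, the right lines carry at least $|r-v|$ inner ends.

By the triangle inequality, these inner ends and the outer ends in NE contribute at least

$$M+\frac{|h-M|+|t-h|+|v-M|+|r-v|}{4}\;\ge\; M+\frac{|t-M|+|r-M|}{4}.$$

The same argument applies to the outer ends in SW and the inner ends on bottom and left lines. They contribute at least $M+(|b-M|+|l-M|)/4$. The three groups of ends are disjoint, and their contributions sum to the stated bound. □

**Lemma 3.4** $\mathrm{OPT}(P(G,M))\ge M\,(3k+\tau(G))$.

**Proof.** Let $C$ be the set of vertices for which all $M$ owned top sides, or all $M$ owned left sides, lie on active lines.

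We claim that $C$ covers every edge $uv$ between different pairs. Suppose that $u$ is in the earlier pair and neither vertex is in $C$. Then $u$ has an inactive top line and $v$ has an inactive left line. The edge point at their crossing lies in NW and is assigned to no link, a contradiction.

Let $d$ be the number of pairs with both vertices in $C$. Adding one vertex from each pair that misses $C$ gives a vertex cover of size $k+d$. Hence $d\ge\tau(G)-k$.

Consider one pair. Each of its $2M$ corner points in NW makes the top line or the left line of its rectangle active. So $t+l\ge 2M$, and $g(t,l)\ge M$. If both vertices of the pair are in $C$, then one of the following holds.

1. *Both vertices qualify by their top lines.* Then $t=2M$, and $g(t,l)\ge 5M/4+(l+|l-M|)/4\ge 3M/2$.
2. *Both qualify by their left lines.* Then $l=2M$, and $g(t,l)\ge3M/2$ by symmetry.
3. *One qualifies by its top lines and the other by its left lines.* These lines belong to the same $M$ rectangles. Each of the other $M$ rectangles also has an active top or left line. So $t+l\ge3M$, and again $g(t,l)\ge 3M/2$.

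The sum of $g(t,l)$ over all pairs is therefore at least $Mk+M(\tau(G)-k)/2$. Repeating the argument in SE, with right and bottom lines in place of top and left lines, gives the same bound for the sum of $g(r,b)$. By Lemma 3.3, the total weight is at least

$$2Mk+2Mk+M(\tau(G)-k)=M(3k+\tau(G)).\qquad\square$$

### 3.3 The approximation gap

We use the following result, which is Theorem 1.1 of the preprint [11]. It was proved earlier in [9] under the Unique Games Conjecture.

**Theorem 3.5 ([11])** *For every fixed $\eta>0$, it is NP-hard to distinguish $\nu$-vertex graphs with $\tau\le(1/2+\eta)\nu$ from those with $\tau\ge(1-\eta)\nu$.*

**Theorem 3.6** *Unless P = NP, □MBTSP has no $\rho$-approximation algorithm for any constant $\rho<5/4$.*

**Proof.** Let $G_0$ be a graph from Theorem 3.5. We may assume that $\nu$ is large and that $G_0$ has an edge. Find a maximal matching, say with $k$ edges, and let $G$ be the subgraph induced by its $2k$ vertices. Put $M=\nu$ and $P=P(G,M)$. This set can be constructed in polynomial time.

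If $\tau(G_0)\le(1/2+\eta)\nu$, then the same bound holds for $\tau(G)$. Lemma 3.2 gives

$$\mathrm{OPT}(P)\le(2+4\eta)\nu^2+O(\nu).$$

Suppose instead that $\tau(G_0)\ge(1-\eta)\nu$. The matched vertices form a vertex cover of $G_0$, so $2k\ge(1-\eta)\nu$. At most $\eta\nu$ vertices were deleted, so $\tau(G)\ge(1-2\eta)\nu$. Lemma 3.4 gives

$$\mathrm{OPT}(P)\ge\left(\tfrac52-\tfrac72\eta\right)\nu^2 .$$

Choose $\eta$ so that $\rho(2+4\eta)<\frac52-\frac72\eta$. A $\rho$-approximation algorithm then distinguishes the two cases for all large $\nu$. □

## 4 A linear gap for two points per line

The sets of Section 3 have many points on a line. In this section we show that two points per line already rule out any sublinear additive error, unless P = NP. We first express satisfiability in terms of balanced words. We then represent each word by a run and each symbol by a cycle of points.

### 4.1 Balanced words

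**Definition 4.1 (Word system)** *A word system is a list of nonempty words of even length over a set of symbols. A signing gives each symbol the value $+1$ or $-1$. A word is balanced if its values sum to zero and every prefix has a nonnegative sum.*

As with parentheses, a word is balanced exactly when its positions can be partitioned into pairs, each consisting of a positive position and a later negative one.

Let $\varphi$ be a formula in conjunctive normal form with three literals per clause. Its word system $S(\varphi)$ has a symbol for each literal, and contains the words

$$\alpha\;x\;\bar x\;\beta\quad\text{for each variable }x,$$

$$\alpha\;\alpha\;\ell_1\;\ell_2\;\ell_3\;\gamma\;\gamma'\;\beta\;\beta\;\beta\quad\text{for each clause }\ell_1\vee\ell_2\vee\ell_3 .$$

The symbols $\alpha,\beta,\gamma,\gamma'$ are chosen afresh for each word.

**Lemma 4.2** *If $\varphi$ is satisfiable, then some signing balances every word of $S(\varphi)$. Conversely, given any signing, set $x$ to true when the symbol $x$ is positive. Then a clause is satisfied whenever its word and the words of its variables are balanced.*

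**Proof.** Given a satisfying assignment, make the true literals and every $\alpha$ positive. Make the false literals and every $\beta$ negative. This balances the variable words. Each clause has a true literal, so we can sign $\gamma$ and $\gamma'$ to make exactly three of the five entries $\ell_1,\ell_2,\ell_3,\gamma,\gamma'$ positive. This balances the clause word.

Conversely, a balanced word begins with a positive entry and ends with a negative one, so its $\alpha$ is positive and its $\beta$ is negative. In a variable word this forces $x$ and $\bar x$ to have opposite signs. In a clause word it forces three of the five entries above to be positive, and at least one of those is a literal. □

### 4.2 The point set of a word system

Let $S$ be a word system of total length $N$. Concatenate its words and number the positions $1,\dots,N$. We define two permutations of the positions.

- If position $i$ lies in the word occupying positions $f,\dots,f'$, let $y_i=f+f'-i$.
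- Let $\pi(i)$ be the next position, in cyclic order, holding the same symbol as $i$. If that symbol occurs only once, then $\pi(i)=i$.

**Definition 4.3** *The set $P(S)$ consists of the following $n=6N$ points.*

1. *For each position $i$, the points*
$$a_i=(i,\,y_i),\qquad b_i=(-i,\,y_i),\qquad c_i=(-i,\,-y_{\pi(i)}),\qquad d_i=(i,\,-y_i).$$
2. *For $1\le k\le N/2$, with $w_k=N+3k$, the connector points*
$$(-w_k,\,-w_k+1),\quad(-w_k,\,-w_k+2),\quad(-w_k+1,\,-w_k),\quad(-w_k+2,\,-w_k).$$

Among points of the first kind, the pairs that share a horizontal line are $\{a_i,b_i\}$ and $\{c_i,d_{\pi(i)}\}$. The pairs that share a vertical line are $\{b_i,c_i\}$ and $\{d_i,a_i\}$. Connector coordinates are less than $-N$, and different values of $k$ use different coordinates. Thus $P(S)$ is an instance of 2-□MBTSP.

The points of the positions holding one symbol form a single cycle

$$a_i,\ b_i,\ c_i,\ d_{\pi(i)},\ a_{\pi(i)},\ b_{\pi(i)},\ \dots$$

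whose steps are alternately horizontal and vertical. The points in NE are exactly the $a_i$. They are layered, with one run for each word.

### 4.3 The relationship between tours and signings

**Lemma 4.4** *If some signing balances every word of $S$, then $\mathrm{OPT}(P(S))=n/2$.*

**Proof.** A link contains at most two points, so $n/2$ is a lower bound.

Partition the positions into pairs $(i_k,j_k)$, $1\le k\le N/2$, where $i_k$ is positive and $j_k$ is a later negative position of the same word. Then $i_k<j_k$ and $y_{j_k}<y_{i_k}$. For $k=1,\dots,N/2$ in turn, let the tour bend at

$$(-j_k,\,y_{i_k}),\quad (j_k,\,y_{i_k}),\quad (j_k,\,-y_{i_k}),\quad(-w_k,\,-y_{i_k}),\quad(-w_k,\,-w_k),\quad(-j_{k+1},\,-w_k),$$

where $k+1$ is taken cyclically. This is a tour with $3N=n/2$ links. The six links leaving these bends contain, in order:

1. $b_{i_k}$ and $a_{i_k}$;
2. $a_{j_k}$ and $d_{j_k}$;
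3. $d_{i_k}$ and $c_{\pi^{-1}(i_k)}$;
4. the two connector points with $x=-w_k$;
5. the two connector points with $y=-w_k$;
6. $c_{j_{k+1}}$ and $b_{j_{k+1}}$.

So the tour covers every connector point and every $a_i$, $b_i$ and $d_i$. It covers $c_i$ if position $i$ is negative or position $\pi(i)$ is positive. These two positions hold the same symbol, so one of the conditions holds. □

**Lemma 4.5** *Suppose that each symbol occurs in at most $B$ words of $S$. If $P(S)$ has a tour with $n/2+e$ links, then some signing balances all but at most $2(B+2)e$ words.*

**Proof.** Assign the points to links. Call a link *full* if it receives two points, and *deficient* otherwise. The links have room for $n+2e$ points in total, so at most $2e$ of them are deficient.

Call a symbol *consistent* if every point of its cycle is assigned to a full link. These links then form a perfect matching of the cycle, so they are all horizontal or all vertical. Make the symbol positive in the first case and negative in the second. Sign the other symbols arbitrarily. A deficient link receives at most one point, so at most $2e$ symbols are inconsistent.

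Call a word *good* if:

1. All its symbols are consistent.
2. For each of its positions $i$, the end witnessed by $a_i$ meets an end of a full link.

At most $2Be$ words fail the first condition. A deficient link is adjacent to two links, and each of those contains at most one of the points $a_i$. So at most $4e$ words fail the second condition. It remains to show that every good word is balanced.

Let $i$ be a position of a good word. The end witnessed by $a_i$ is at a bend in NE, and the other link at this bend is full. That link lies on a line through NE, so its two points are $\{a_j,b_j\}$ or $\{a_j,d_j\}$ for some $j$. Both of its ends are therefore outer, and the one in NE is witnessed by $a_j$.

By Lemma 2.4, position $j$ belongs to the same word as $i$. Moreover, the earlier of the two positions is the one whose point is assigned to a horizontal link. Since both symbols are consistent, the earlier position is positive and the later one is negative.

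Starting from $j$ leads to the same bend, and so back to $i$. We have therefore partitioned the positions of the word into pairs, each with a positive position followed by a negative one. The word is balanced. □

### 4.4 The approximation gap

We use the following bounded-occurrence form of the PCP theorem, which builds on [12] and is stated by Feige [5].

**Theorem 4.6 ([5])** *Consider formulas with three distinct variables in each clause and with each variable in exactly five clauses. For some constant $\theta>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a $\theta$ fraction of the clauses.*

**Theorem 4.7** *There is a constant $\delta>0$ such that, for $n$-point instances $P$ of 2-□MBTSP, it is NP-hard to distinguish $\mathrm{OPT}(P)=n/2$ from $\mathrm{OPT}(P)\ge(1/2+\delta)n$. In particular, unless P = NP, 2-□MBTSP has neither a polynomial-time approximation scheme nor a polynomial-time algorithm with additive error $o(n)$.*

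**Proof.** Let $\varphi$ be a formula from Theorem 4.6 with $m$ clauses, and let $P=P(S(\varphi))$. There are at most $m$ variables, so $N\le14m$ and $n\le84m$. Each symbol occurs in at most six words.

If $\varphi$ is satisfiable, then $\mathrm{OPT}(P)=n/2$ by Lemmas 4.2 and 4.4.

In the other case, write $\mathrm{OPT}(P)=n/2+e$. By Lemma 4.5, some signing leaves at most $16e$ words unbalanced. Each word belongs either to one clause or to a variable occurring in five clauses. By Lemma 4.2, some assignment therefore violates at most $80e$ clauses. Hence

$$e\ \ge\ \frac{\theta m}{80}\ \ge\ \frac{\theta n}{6720},$$

and we may take $\delta=\theta/6720$. □

Every set $P(S)$ is covered by $n/2$ lines: the $2N$ lines $y=\pm y_i$ and the $N$ lines $x=-w_k$ and $y=-w_k$. So it is also NP-hard to decide whether the line cover bound of [13] is attained.

Theorem 4.7 determines, up to a constant factor, how the additive error must grow as an input departs from general position.

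**Corollary 4.8** *Let $t$ be the number of input points that share a coordinate with another input point. A tour with $\mathrm{OPT}+O(t+1)$ bends can be found in polynomial time. Unless P = NP, no polynomial-time algorithm guarantees $\mathrm{OPT}+o(t)+O(1)$ bends.*

**Proof.** The other $n-t$ points need distinct links, so $\mathrm{OPT}\ge n-t$. The algorithm of [13] covers them with $n-t+O(1)$ links, and each remaining point can be added with $O(1)$ links. The lower bound follows from Theorem 4.7, since $t\le n$. □

The reduction has linear size, so it also limits exact algorithms.

**Corollary 4.9** *Under the Exponential Time Hypothesis, 2-□MBTSP cannot be solved exactly in time $2^{o(n)}$.*

**Proof.** Let $\varphi$ be any formula with $m$ clauses of three literals. The set $P(S(\varphi))$ has $n=O(m)$ points. By Lemmas 4.2 and 4.4, and Lemma 4.5 with $e=0$, it has a tour with $n/2$ links exactly when $\varphi$ is satisfiable. Under the Exponential Time Hypothesis [10], satisfiability of such formulas cannot be decided in time $2^{o(m)}$ [7]. □
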